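\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}

\title{Minimax Rates and Critical Orders for Estimating Quantum R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known limit theorems for quantum R\'enyi divergences give estimation errors of order $n^{-1/2}$ at each fixed pair of full-rank, finite-dimensional states. We determine how far this can be made uniform over the $d$-dimensional pairs with $\rho\le c\sigma$, for fixed $c>1$. Put $\gamma=2-\alpha$ for the Petz divergence of order $\alpha\in(1,2)$, and $\gamma=1/\alpha$ for the sandwiched divergence of order $\alpha>1$. With arbitrary measurements on $n\ge d^2$ copies of each state, the minimax error is at most of order $n^{-1/2}+(d^2/n)^\gamma$ and, for every $\eta>0$, at least of order $n^{-1/2}+(d^{2-\eta}/n)^\gamma$. In fixed dimension, a uniform root-$n$ rate therefore exists exactly up to order $3/2$ (Petz) and order $2$ (sandwiched), although classically it exists at every finite order above one. Below the critical order, we prove a uniform central limit theorem for $n\gg d^{4\gamma/(2\gamma-1)}$ and show that this exponent is optimal. Above it, we construct a differentiable one-parameter model in infinite dimension where no estimator has a root-$n$ limit outside a null set of parameters. Beyond order two, uniform root-$n$ estimation fails for every additive quantum R\'enyi divergence that obeys data processing. As an application, we show that the minimax rate of Pauli tomography in fixed dimension is $n^{-\gamma/2}$.
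\end{abstract}
\begin{IEEEkeywords}
Quantum R\'enyi divergences, minimax lower bound, copy complexity, limit distribution, Pauli tomography
\end{IEEEkeywords}

\section{Introduction}
The Petz and sandwiched R\'enyi divergences \cite{Petz,MDSFT,WWY} govern error exponents and converse bounds throughout quantum information theory \cite{Tom}. When the states are unknown, these quantities have to be inferred from measurements. Sreekumar and Berta \cite{SB} developed the asymptotic theory of this task. They showed that, in finite dimension and under support conditions, a limit law for estimators of the states carries over to the divergence at the same rate. For full-rank states this gives
\[
\sqrt n\big(\hat D_n-\sD(\rho\|\sigma)\big)\overset{w}{\longrightarrow}Z
\]
at every order they consider. They mention the auditing of quantum differential privacy as a possible use, and they ask for rates of convergence and for extensions to infinite dimension.

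An auditor does not know the states, and so needs a guarantee that holds over a whole class. Here we ask when such a guarantee exists, for any estimator. We take the class of pairs with a bounded likelihood ratio, $\rho\le c\sigma$. Its two-sided version, $c^{-1}\sigma\le\rho\le c\sigma$, is the condition that pure differential privacy places on the outputs for neighbouring inputs \cite{HRF}. Classically, such a bound removes all difficulty on a fixed alphabet. The function $x^\alpha y^{1-\alpha}$ is Lipschitz on $\{0\le x\le cy\}$ for every $\alpha>1$, so the uniform rate is $n^{-1/2}$ however small the probabilities are.

The quantum answer is different. Set
\begin{equation}\label{eq:gamma}
\gamma:=\begin{cases}2-\alpha,&\text{Petz divergence, }1<\alpha<2,\\ 1/\alpha,&\text{sandwiched divergence, }1<\alpha<\infty.\end{cases}
\end{equation}
Theorem \ref{thm:minimax} shows that, for $n\ge d^2$ and every $\eta>0$, the minimax error $\sR_{n,d}$ satisfies
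\[
\frac1{\sqrt n}+\Big(\frac{d^{2-\eta}}n\Big)^{\gamma}\ \lesssim_\eta\ \sR_{n,d}\ \lesssim\ \frac1{\sqrt n}+\Big(\frac{d^{2}}n\Big)^{\gamma}.
\]
Thus the orders $3/2$ and $2$, where $\gamma=1/2$, are critical. Below them, the linearization of \cite{SB} holds uniformly once $n$ exceeds a power of $d$ that we identify. Above them, no estimator has a uniform root-$n$ rate, even for qubits.

The cause is coherence between a large and a small eigenvalue of $\sigma$. If these eigenvalues are of order $1$ and $s$, the likelihood ratio bound allows an off-diagonal entry of $\rho$ of order $\sqrt s$. Detecting it takes order $1/s$ copies, yet it moves the divergence by order $s^\gamma$. To obtain the dependence on $d$, we replace this entry by a random matrix whose singular values are hard to learn. For the upper bound, we expand a regularized divergence in the \emph{purifications} of the states and control the remainder without any assumption on the spectra.

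\subsection{Related Work}
For classical distributions with a bounded likelihood ratio, minimax rates for the relative entropy were found in \cite{HJW,BZLV}. In the quantum case, Hayashi \cite{Hay} treats the relative entropy with a known second argument. Sreekumar, Goldfeld and Wilde \cite{SGW} obtain root-$n$ bounds for \emph{measured} R\'enyi divergences on classes with a bounded two-sided ratio. Our lower bounds show that such guarantees do not extend to the additive divergences of large order. Lu and Fang \cite{LF} give a variational algorithm for the Petz divergence. Mosonyi and Hiai \cite{MH} study the continuity of R\'enyi divergences under constraints such as $\rho\le c\sigma$, including its failure for the Petz divergence of order two.

The copy complexity of R\'enyi \emph{entropies}, which corresponds to a known maximally mixed $\sigma$, was studied in \cite{AISW} and has recently been nearly settled \cite{Wang,CW}. Nearly quadratic lower bounds are also known for the von Neumann entropy and the spectrum \cite{FOW,Wang}, and for the fidelity to a known state \cite{LJ}. The exponents \eqref{eq:gamma} arise from negative powers of an ill-conditioned $\sigma$ that does not commute with $\rho$, which these problems do not involve. We know of no earlier minimax rates for the Petz or sandwiched divergence of order above one between two unknown states.

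Three ideas are borrowed. Estimating a mixed state through a random purification is due to Pelecanos, Spilecki, Tang and Wright \cite{PSTW}, and rests on a channel of Tang, Wright and Zhandry \cite{TWZ}. The random matrices in our lower bound, which are tilted products of random projections with matched tensor moments, follow the method of Fanizza, O'Donnell and Wadhwa \cite{FOW}. That fixed measurements resolve a small eigenvalue only to order $n^{-1/2}$ is familiar from minimax tomography \cite{FBK}.

\subsection{Paper Organization}
Section \ref{sec:prelim} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:app} applies them to Pauli tomography and to testing, and Section \ref{sec:conc} lists what remains open. The proofs are in Section \ref{sec:proofs}, apart from two lemmas that are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
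\subsection{Notation}
We write $\norm{\cdot}_p$ for the Schatten norms, $\norm{\cdot}$ for the operator norm, and $\le$ for the L\"owner order. The Fr\'echet derivative of $f$ at $A$ in the direction $H$ is $D[f(A)](H)$. Negative powers are taken on the support. A matrix $\xi$, viewed as a bipartite vector $|\xi\rangle$, purifies $\xi\xi^\dagger$. A \emph{Ginibre matrix} has independent standard complex Gaussian entries. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $x_+=x\vee0$.

The order $\alpha$ and the ratio bound $c>1$ are fixed throughout. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$, $c$ and any subscript shown.

\subsection{Quantum Information Measures}
Let $\gamma\in(0,1)$ be as in \eqref{eq:gamma} and put $q:=1-\gamma$. For positive semi-definite $\rho,\sigma$ with the support of $\rho$ inside that of $\sigma$, let
\[
Q(\rho,\sigma):=\begin{cases}\Tr[\rho^{1+q}\sigma^{-q}]&\text{(Petz)},\\ \Tr[(\sigma^{-q/2}\rho\,\sigma^{-q/2})^\alpha]&\text{(sandwiched)},\end{cases}
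\qquad \sD(\rho\|\sigma):=\frac{\log Q(\rho,\sigma)}{\alpha-1}.
\]
Statements about $\sD$ apply to both families, in the ranges of $\alpha$ given in \eqref{eq:gamma}. The functional $Q$ is additive over direct sums and jointly homogeneous of degree one.

\subsection{Minimax Risk}
Let $\cC_d$ be the set of pairs of states on $\CC^d$ with $\rho\le c\sigma$, and let $\cC_d^{\rm sym}$ be the subset on which also $\sigma\le c\rho$. On $\cC_d$ we have $1\le Q\le c^{\alpha-1}$. An \emph{estimator} $\hat D_n$ is the real-valued outcome of any measurement on $\rho^{\otimes n}\otimes\sigma^{\otimes n}$, and
\[
\sR_{n,d}:=\inf_{\hat D_n}\ \sup_{(\rho,\sigma)\in\cC_d}\EE\big|\hat D_n-\sD(\rho\|\sigma)\big|.
\]
A divergence is \emph{uniformly root-$n$ estimable} on a class if, for some estimators, the errors multiplied by $\sqrt n$ are bounded in probability, uniformly in $n$ and over the class. The class may depend on $n$. This property is necessary for uniformly valid confidence intervals of length $O(n^{-1/2})$ at every confidence level.

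\section{Main Results}\label{sec:main}
\subsection{Petz and Sandwiched R\'enyi Divergences}
\begin{theorem}[Minimax risk]\label{thm:minimax}
For all $d\ge2$ and $n\ge1$, the following hold.
\begin{enumerate}[(i)]
\item (Upper bound) $\sR_{n,d}\lesssim n^{-1/2}+(1\wedge d^2/n)^\gamma$.
\item (Lower bound) Let $\eta\in(0,1)$. For every estimator there is a pair in $\cC_d^{\rm sym}$ at which, with probability at least $1/4$,
\[
\big|\hat D_n-\sD(\rho\|\sigma)\big|\gtrsim_\eta n^{-1/2}+(1\wedge d^{2-\eta}/n)^\gamma .
\]
\end{enumerate}
\end{theorem}
See Section \ref{pf:minimax} for the proof. The upper bound needs only the one-sided constraint. The lower bound holds under the two-sided one, with $c$ as close to one as we like. Two consequences are immediate.

\begin{cor}[Critical orders and copy complexity]\label{cor:crit}
\leavevmode
\begin{enumerate}[(i)]
\item For fixed $d\ge2$, $\sR_{n,d}\asymp_d n^{-(\gamma\wedge1/2)}$. On $\cC_d$, and on $\cC_d^{\rm sym}$, the Petz divergence is uniformly root-$n$ estimable if and only if $\alpha\le3/2$, and the sandwiched divergence if and only if $\alpha\le2$.
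\item For $\eta\in(0,1)$ and $\epsilon\le\epsilon_0(\alpha,c,\eta)$, the least $n$ with $\sR_{n,d}\le\epsilon$ satisfies
\[
\frac{d^{2-\eta}}{\epsilon^{1/\gamma}}+\frac1{\epsilon^2}\ \lesssim_\eta\ n\ \lesssim\ \frac{d^{2}}{\epsilon^{1/\gamma}}+\frac1{\epsilon^2}.
\]
\end{enumerate}
\end{cor}

Below the critical order, the estimator behind Theorem \ref{thm:minimax}(i) is uniformly asymptotically normal. For $\rho,\sigma>0$, let $G_\rho$ and $G_\sigma$ be the partial gradients of $\sD$ as a function of two positive definite matrices. Write $\mathsf W_1$ for the $1$-Wasserstein distance.

\begin{theorem}[Uniform limit distribution]\label{thm:clt}
Let $\gamma>1/2$ and $p_\star:=4\gamma/(2\gamma-1)$.
\begin{enumerate}[(i)]
\item (Achievability) For $n\ge d^2$ there is an estimator such that, for all $(\rho,\sigma)\in\cC_d$ with $\rho,\sigma>0$,
\[
\mathsf W_1\Big(\sqrt n\big(\hat D_n-\sD(\rho\|\sigma)\big),\,N(0,v^2)\Big)\lesssim\sqrt n\,\Big(\frac{d^2}n\Big)^\gamma,
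\]
where $v^2:=4\Tr[\rho G_\rho^2]+4\Tr[\sigma G_\sigma^2]\lesssim1$. The bound tends to zero when $n/d^{p_\star}\to\infty$.
\item (Converse) If $n\le d_n^{\,p}$ for some fixed $0<p<p_\star$, then $\sD$ is not uniformly root-$n$ estimable on $\cC_{d_n}^{\rm sym}$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{pf:clt}. The exponent $p_\star$ equals $4(2-\alpha)/(3-2\alpha)$ for the Petz divergence and $4/(2-\alpha)$ for the sandwiched one, so it diverges at the critical order. The Gaussian variable is the first-order Fr\'echet term, as in \cite[Theorems 5 and 7]{SB}. Here its accuracy is quantified, and no constant depends on the smallest eigenvalue of either state.

\subsection{Other Quantum R\'enyi Divergences}
One might hope to avoid the transition by choosing another quantum extension of the R\'enyi divergence. Beyond order two, this is impossible without giving up additivity or data processing.

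\begin{prop}[Additive extensions]\label{prop:all}
Let $\mathbb D$ be additive under tensor products, obey data processing, and equal the classical R\'enyi divergence of order $\alpha\in(1,\infty)$ on commuting states. Then every estimator of $\mathbb D$ has error $\gtrsim n^{-1/\alpha}$ with probability at least $1/4$ at some pair in $\cC_2^{\rm sym}$. Hence some such $\mathbb D$ is uniformly root-$n$ estimable on $\cC_2^{\rm sym}$ if and only if $\alpha\le2$.
\end{prop}
The short proof is in Section \ref{pf:all}.

\subsection{Infinite-dimensional Quantum Systems}
In finite dimension, the hard pairs change with $n$. In infinite dimension they can all be placed in one model, and then the pointwise limit theory fails as well.

\begin{theorem}[Absence of root-$n$ limits]\label{thm:inf}
Let $\gamma<1/2$. On a separable Hilbert space there are faithful states $\sigma$ and $\rho_\theta$, $\theta\in(0,1/2)$, with $c^{-1}\sigma\le\rho_\theta\le c\sigma$ and the following properties.
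\begin{enumerate}[(i)]
\item The family $\rho_\theta$ has a continuously differentiable purification. It also has estimators $\hat\rho_n$ such that $\sqrt n(\hat\rho_n-\rho_\theta)$ has a Gaussian weak limit in trace norm for every $\theta$.
\item For every $\beta>\gamma$ and every sequence of estimators, $n^\beta\big(\hat D_n-\sD(\rho_\theta\|\sigma)\big)$ is unbounded in probability for Lebesgue-almost every $\theta$.
\end{enumerate}
\end{theorem}
The construction, in Section \ref{pf:inf}, makes $\theta\mapsto Q(\rho_\theta,\sigma)$ a function of Weierstrass type. The infinite-dimensional result \cite[Theorem 9]{SB}, which concerns the relative entropy, assumes convergence in weighted norms and a bound on $\norm{\rho_n\sigma_n^{-1}}$. The condition $\norm{\rho\sigma^{-1}}\le c$ implies $\rho\le c\sigma$, and the two agree for commuting states. Theorem \ref{thm:inf} shows that, above the critical order, the weaker condition and trace-norm convergence cannot support a R\'enyi analogue of that result.

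\section{Application}\label{sec:app}
\subsection{Pauli Tomography}
Consider the experiment of \cite[Section IV]{SB}. The dimension is a power of two, and each of the $d^2-1$ nontrivial Pauli observables is measured on $n$ copies of each state. Let $\sR^{\rm Pauli}_{n,d}$ be the minimax risk over $\cC_d$ when the estimator may be any function of these outcomes.

\begin{prop}[Minimax risk for Pauli tomography]\label{prop:pauli}
We have $\sR^{\rm Pauli}_{n,d}\asymp_d n^{-\gamma/2}$. The lower bound holds on $\cC_d^{\rm sym}$, with probability at least $1/4$.
\end{prop}
The proof is in Section \ref{pf:pauli}. Since $\gamma<1$, Pauli data do not give a uniform root-$n$ rate at any order in \eqref{eq:gamma}. For the sandwiched divergence of order two, they give $n^{-1/4}$, whereas general measurements give $n^{-1/2}$.

\subsection{Testing the Value of a Divergence}
The test in \cite{SB} locates a divergence in one of several intervals. For R\'enyi divergences, the qubit pairs in Section \ref{pf:minimax} limit the resolution of any such test. For small $\epsilon$, separating $\sD=0$ from $\sD\ge\epsilon$ on $\cC_2^{\rm sym}$, with both error probabilities below $1/4$, takes $\gtrsim\epsilon^{-1/\gamma}$ copies. This remains true when the tester is told $\sigma$.

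\section{Concluding Remarks}\label{sec:conc}
Under a bounded likelihood ratio, the single exponent $\gamma$ controls the minimax rate, the range of uniform asymptotic normality, and the loss incurred by Pauli measurements. Several questions remain. Our bounds are tight in $n$ but differ by a factor $d^{o(1)}$, and we have not optimized the dependence on $c$. The variance in Theorem \ref{thm:clt} is not claimed to be optimal, and we prove no uniform limit law at $\gamma=1/2$. Finally, the hard pairs have unbounded $\norm{\rho\sigma^{-1}}$, so better rates may hold when that norm is bounded.

\section{Proofs}\label{sec:proofs}
We use two lemmas. For $\delta>0$ and $\xi,\zeta\in\CC^{d\times d}$, put
\[
\Sigma:=\zeta\zeta^\dagger+\delta I,\quad \Gamma:=\xi^\dagger\xi+\delta I,\quad B:=\xi^\dagger\Sigma^{-q}\xi,\quad
Q_\delta(\xi,\zeta):=\begin{cases}\Tr[\Gamma^qB]&\text{(Petz)},\\ \Tr[B^\alpha]&\text{(sandwiched)}.\end{cases}
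\]
This depends only on $\rho=\xi\xi^\dagger$ and $\sigma=\zeta\zeta^\dagger$, since it equals $\Tr[\rho(\rho+\delta I)^q\Sigma^{-q}]$ or $\Tr[(\Sigma^{-q/2}\rho\Sigma^{-q/2})^\alpha]$. If $\rho\le c\sigma$, it tends to $Q(\rho,\sigma)$ as $\delta\downarrow0$. For $\kappa\ge1$, call $(\xi,\zeta)$ \emph{$(\kappa,\delta)$-admissible} if
\[
\xi\xi^\dagger\le\kappa\Sigma,\qquad\norm\xi_2^2\vee\norm\zeta_2^2\le\kappa .
\]
We write $x\preceq y$ for $x\le C\kappa^Cy$, where $C$ depends only on $\alpha$.

\begin{lemma}[Taylor bounds in the purifications]\label{lem:taylor}
Let $d\delta\le1$ and let $(\xi,\zeta)$ be $(\kappa,\delta)$-admissible. Let $\ell_\delta(a,b)$ be the real-linear derivative of $Q_\delta$ at $(\xi,\zeta)$ in the direction $(a,b)$.
\begin{enumerate}[(i)]
\item $|\partial_\delta Q_\delta|\preceq d^\gamma\delta^{-q}$. As a function of $(\rho,\sigma)$, $Q_\delta$ has a derivative of size $\preceq d\,\delta^{-q}(\norm{H_1}+\norm{H_2})$ in the Hermitian direction $(H_1,H_2)$.
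\item $|\ell_\delta(a,b)|\preceq\delta^{-(q-1/2)_+}(\norm a_2+\norm b_2)$.
\item If $(\xi+ta,\zeta+tb)$ is $(\kappa,\delta)$-admissible for all $t\in[0,1]$, then
\[
|Q_\delta(\xi+a,\zeta+b)-Q_\delta(\xi,\zeta)-\ell_\delta(a,b)|\preceq d^\gamma\delta^{-q}(\norm a\vee\norm b)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Two-level block]\label{lem:block}
For $s\ge0$ and $|v|\le1$, let
\[
A_{s,v}:=\begin{pmatrix}1&v\sqrt s\\ v\sqrt s&s\end{pmatrix},\qquad \varphi(s,v):=Q(A_{s,v},A_{s,0}).
\]
Then $(1-|v|)A_{s,0}\le A_{s,v}\le(1+|v|)A_{s,0}$. Moreover, $\varphi(s,v)=1+k_\alpha v^2s^\gamma+o(s^\gamma)$ as $s\to0$, uniformly in $v$, where $k_\alpha=1$ (Petz) or $k_\alpha=\alpha$ (sandwiched).
\end{lemma}
The lemmas are proved in Appendices \ref{app:taylor} and \ref{app:block}. From now on $u:=1-1/c$, so that the normalized pair $(A_{s,v},A_{s,0})/(1+s)$ lies in $\cC_2^{\rm sym}$ whenever $|v|\le u$.

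\subsection{Proof of Theorem \ref{thm:minimax}}\label{pf:minimax}
\noindent\textbf{Upper bound:} Since $0\le\sD\le\log c$, we may assume $n\ge d^2$. Put $\xi=\rho^{1/2}$ and $\zeta=\sigma^{1/2}$.

\emph{Step 1: a deterministic expansion.} Let $d\delta\le1$ and $\norm a\vee\norm b\le w\sqrt\delta$ with $w\ge1$. For $\xi_t=\xi+ta$ and $\zeta_t=\zeta+tb$ with $t\in[0,1]$,
\[
\xi_t\xi_t^\dagger\le2c\sigma+2w^2\delta I\le4c\,\zeta_t\zeta_t^\dagger+(4c+2)w^2\delta I,\qquad\norm{\xi_t}_2^2\vee\norm{\zeta_t}_2^2\le4w^2 .
\]
So the whole segment is $(6cw^2,\delta)$-admissible. Also, $(\xi,\zeta)$ is $(c,\delta')$-admissible for every $\delta'>0$. Integrating Lemma \ref{lem:taylor}(i) over $\delta'\in(0,\delta]$ and applying Lemma \ref{lem:taylor}(iii) gives
\begin{equation}\label{eq:key}
|Q_\delta(\xi+a,\zeta+b)-Q(\rho,\sigma)-\ell_\delta(a,b)|\lesssim w^{C}(d\delta)^\gamma ,
\end{equation}
with $C$ depending only on $\alpha$.

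\emph{Step 2: the measurement.} We use the following result \cite{TWZ,PSTW}. For every $N$ there is a channel that maps $\rho^{\otimes N}$ to $\EE_U\big[(|\rho^{1/2}U\rangle\langle\rho^{1/2}U|)^{\otimes N}\big]$ for all states $\rho$ on $\CC^d$, where $U$ is a Haar unitary.

Draw $N$ from the Poisson law with mean $m=n/2$, and apply this channel to $N$ copies. Regard the output as an $N$-particle state in the bosonic Fock space over $\CC^{d\times d}$. The Haar measure is invariant under a global phase. Hence the state averaged over $N$ is the mixture, over $U$, of the coherent states with amplitude $\sqrt m\,\xi U$. Heterodyne detection returns this amplitude plus an independent Ginibre matrix.

Do the same for $\sigma$, and divide both outcomes by $\sqrt m$. We obtain
\[
\hat\xi=(\xi+a)U,\qquad\hat\zeta=(\zeta+b)U',
\]
where $U,U'$ are unitary and $\sqrt m\,a,\sqrt m\,b$ are independent Ginibre matrices. Set $\delta=d/n$ and
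\[
\hat Q:=Q_\delta(\hat\xi,\hat\zeta)=Q_\delta(\xi+a,\zeta+b),\qquad
\hat D_n:=g(\hat Q),\qquad g(x):=\frac{\log\big((x\vee\tfrac12)\wedge2c^{\alpha-1}\big)}{\alpha-1}.
\]
If either Poisson variable exceeds $n$, output zero instead. This has probability at most $2(e/4)^{n/2}$ and changes the bounded variable $\hat D_n$ by $O(1/n)$ in $L^1$, which we ignore below.

\emph{Step 3: the error.} The operator norm of a $d\times d$ Ginibre matrix, divided by $\sqrt d$, has every moment bounded uniformly in $d$. The same is therefore true of $w=1+(\norm a\vee\norm b)/\sqrt\delta$. By \eqref{eq:key},
\begin{equation}\label{eq:L2}
\big(\EE|\hat Q-Q-\ell_\delta(a,b)|^2\big)^{1/2}\lesssim(d^2/n)^\gamma .
\end{equation}
By Lemma \ref{lem:taylor}(ii), $\ell_\delta(a,b)$ is a centered Gaussian with standard deviation
\[
\lesssim n^{-1/2}\delta^{-(q-1/2)_+}\le n^{-1/2}+\delta^\gamma,
\]
where we used $n^{-1}\le\delta$. Since $g$ is Lipschitz and $g(Q)=\sD$, part (i) follows.

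\medskip
\noindent\textbf{Lower bound for qubits:} We use Le Cam's argument. Suppose that two hypotheses give input states at trace distance at most $1/2$, and that their divergences differ by $2\epsilon$. Then every estimator errs by at least $\epsilon$, with probability at least $1/4$, under one of them. Below, $s_0>0$ is a sufficiently small constant.

For the term $n^{-1/2}$, take $\sigma=I/2$ and $\rho=\operatorname{diag}(1+x,1-x)/2$, with $x=u/2$ and $x=u/2+s_0n^{-1/2}$. The two product distributions have relative entropy $O(s_0^2)$, and $\sD$ has a positive derivative in $x$ there.

Next let $s=s_0/n$ and $\sigma=A_{s,0}/(1+s)$. Compare $\rho=\sigma$ with $\rho=A_{s,u}/(1+s)$. We have
\begin{equation}\label{eq:chol}
A_{s,v}=L_{s,v}L_{s,v}^\dagger,\qquad L_{s,v}:=\begin{pmatrix}1&0\\ v\sqrt s&\sqrt{s(1-v^2)}\end{pmatrix}.
\end{equation}
The two resulting unit purifications have overlap at least $1/(1+s)$. So the inputs are at trace distance at most $\sqrt{2ns}\le1/2$. By Lemma \ref{lem:block}, the divergences are $0$ and $\asymp s^\gamma$. This gives the lower bound $n^{-\gamma}$.

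Embedding these pairs in $\CC^d$ proves part (ii) when $d$ is bounded in terms of $\eta$. It remains to obtain the second term for large $d$.

\medskip
\noindent\textbf{Lower bound in large dimension:} In this part, constants may depend on $\eta$.

\emph{Step 1: two priors.} Fix an integer $K>8/\eta$. Following Prouhet, split $\{1,\dots,2^K\}$ into two sets $J_0,J_1$ of size $L=2^{K-1}$. Here $j\in J_0$ if the number of ones in the binary expansion of $j-1$ has the parity of $K$. Then $2^K\in J_0$. Expanding the iterated difference with steps $1,2,\dots,2^{K-1}$ shows that, for smooth $f$,
\begin{equation}\label{eq:prouhet}
\sum_{j\in J_0}f(j)-\sum_{j\in J_1}f(j)=\int_0^1\!\int_0^2\!\cdots\!\int_0^{2^{K-1}}f^{(K)}(1+t_1+\dots+t_K)\,dt_K\cdots dt_1 .
\end{equation}

Let $r$ be the largest multiple of $(2^K)!$ with $2r\le d$, and write $\ntr=r^{-1}\Tr$. Let $P_j$ be a projection on $\CC^r$ of rank $r/j$. For $h\in\{0,1\}$, let $\nu_h$ be the law of
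\[
W=U_0\prod_{j\in J_h}\big(\sqrt j\,P_jU_j\big),
\]
with independent Haar unitaries and the product in a fixed order. Then $X:=WW^\dagger$ satisfies $\norm X\le M:=(2^K)!$. Put $s=s_0(1\wedge r^{2-\eta}/n)$ and
\[
\rho_{W,v}:=\frac1{r(1+s\ntr X)}\begin{pmatrix}I&v\sqrt s\,W^\dagger\\ v\sqrt s\,W&sX\end{pmatrix}.
\]
The hard pair is $(\rho_{W,u},\rho_{W,0})$. A singular value decomposition of $W$ splits it, up to normalization, into blocks $(A_{sx_i,u},A_{sx_i,0})$, where $x_i$ are the eigenvalues of $X$. By Lemma \ref{lem:block}, the pair lies in $\cC_d^{\rm sym}$ and
\begin{equation}\label{eq:DW}
\sD(\rho_{W,u}\|\rho_{W,0})=\frac{k_\alpha u^2s^\gamma}{\alpha-1}\big(\ntr X^\gamma+o(1)\big)\quad\text{as }s\to0,
\end{equation}
uniformly in $r$ and $W$. We draw $W$ from the tilted prior
\[
\tilde\nu_h(dW)\propto(1+s\ntr X)^{2n}\nu_h(dW).
\]
Since $ns\le r^{2-\eta}$, its density with respect to $\nu_h$ is at most $\exp(2Mr^{2-\eta})$.

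\emph{Step 2: the divergences are separated.} We use the asymptotic freeness of independently rotated matrices and the multiplicativity of the $S$-transform \cite{NS}. As $r\to\infty$, the mean spectral law of $X$ under $\nu_h$ converges to a law $\mu_h$ on $[0,M]$ with $S$-transform $\prod_{j\in J_h}(1+z)/(1+jz)$. By the definition of that transform, the increasing function $t(y)=\int\frac{xy}{1+xy}\,\mu_h(dx)$ satisfies
\[
y\prod_{j\in J_h}\big(1-jt(y)\big)=t(y)\big(1-t(y)\big)^{L-1}.
\]
This holds for small $y>0$, hence for all $y>0$ by analyticity. It follows that $t$ maps $(0,\infty)$ onto $(0,1/\max J_h)$.

Insert $x^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty y^{-\gamma-1}\frac{xy}{1+xy}\,dy$ and apply Fubini's theorem, as in \cite{HM}:
\[
m_h:=\int x^\gamma\mu_h(dx)=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^1\bigg(\frac{\prod_{j\in J_h}(1-jt)_+}{t(1-t)^{L-1}}\bigg)^{\gamma}dt .
\]
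For $0<t<2^{-K}$, the function $f(j)=\log(1-jt)$ has $f^{(K)}<0$. So by \eqref{eq:prouhet} the integrand is strictly smaller for $h=0$ than for $h=1$. For $t\ge2^{-K}$, the integrand for $h=0$ vanishes. Thus $m_0<m_1$.

For a polynomial $f$, the quantity $\ntr f(X)$ is an $O(r^{-1/2})$-Lipschitz function of the unitaries in the Hilbert--Schmidt metric. A $1$-Lipschitz function of independent Haar unitaries deviates from its mean by $t$ with probability at most $2e^{-rt^2/C}$ \cite{MM}. Approximating $x^\gamma$ uniformly on $[0,M]$ by polynomials, we get
\[
\nu_h\big(|\ntr X^\gamma-m_h|>(m_1-m_0)/8\big)\le e^{-\Omega(r^2)} .
\]
By the density bound in Step 1, this event also has probability $o(1)$ under $\tilde\nu_h$. Choose $s_0$ so that the error term in \eqref{eq:DW} is at most $(m_1-m_0)/8$. Then, with probability $1-o(1)$, the divergences under the two priors lie in two fixed intervals at distance $\gtrsim s^\gamma$.

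\emph{Step 3: reduction to a Young diagram.} Let $\psi_W$ be the unit vector proportional to $1\oplus\sqrt{s/r}\,|W\rangle$ in $\CC\oplus(\CC^r\otimes\CC^r)$. Map the first summand to $r^{-1/2}|I\rangle$ in a second copy of $\CC^r\otimes\CC^r$, and trace out the column index. This produces $\rho_{W,1}$. Dephasing between the two blocks then produces $\rho_{W,u}$ or $\rho_{W,0}$. So it suffices to show that the two mixtures of $\psi_W^{\otimes2n}$ are at trace distance $o(1)$.

Both priors are invariant under left and right multiplication by unitaries. Under this action, the symmetric power containing $\psi_W^{\otimes2n}$ splits without multiplicity as $\bigoplus_\lambda V_\lambda\otimes V_\lambda$. The sum is over Young diagrams with at most $2n$ cells and at most $r$ rows. By Schur's lemma, the trace distance equals the total variation distance between the two laws of $\lambda$. By Schur--Weyl duality,
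\begin{equation}\label{eq:sw}
\PP(\lambda\mid W)=\binom{2n}{|\lambda|}\frac{f^\lambda\,\mathsf s_\lambda(sX/r)}{(1+s\ntr X)^{2n}},
\end{equation}
where $\mathsf s_\lambda$ is the Schur polynomial and $f^\lambda$ counts standard tableaux.

The tilt cancels the denominator in \eqref{eq:sw}. To average the numerator, use the identity $\EE\,\mathsf s_\lambda(AUBU^\dagger)=\mathsf s_\lambda(A)\mathsf s_\lambda(B)/\mathsf s_\lambda(I)$ and the hook-content formula \cite{Mac}. The law of $\lambda$ under $\tilde\nu_h$ is then proportional to
\begin{equation}\label{eq:weights}
w(\lambda)\prod_{\square\in\lambda}\ \prod_{j\in J_h}\Big(1+\frac{j\operatorname{ct}(\square)}r\Big).
\end{equation}
Here $w(\lambda)$ does not depend on $h$, and $\operatorname{ct}(\square)$ is the column index of a cell minus its row index.

\emph{Step 4: the two laws are close.} By the RSK correspondence (see \cite{OW}), \eqref{eq:sw} is the law of the shape of a random word. Each of $2n$ positions is independently blank or holds one of $r$ letters, and each letter has probability at most $sM/r$. The first row of $\lambda$ is the length of the longest weakly increasing subsequence. The first column is that of the longest strictly decreasing one.

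Let $l=\lceil r^{1-\eta/4}\rceil\le r$. By a union bound, for every $W$, the diagram fails to fit in the $l\times l$ square with probability at most
\[
2\binom{2n}l\binom{r+l-1}l\Big(\frac{sM}r\Big)^l\le2\Big(\frac{4e^2Mns}{l^2}\Big)^l=o(1).
\]
For diagrams inside the square, apply \eqref{eq:prouhet} to $f(j)=\log(1+j\operatorname{ct}(\square)/r)$. The logarithms of the two weights \eqref{eq:weights} differ by
\[
O\big(l^2(l/r)^K\big)=O(r^{2-K\eta/4})=o(1).
\]
So the two laws conditioned on the square have likelihood ratio $1+o(1)$, and the unconditioned laws are at distance $o(1)$.

All these estimates are uniform in $n$. Together with Step 2, they show that every estimator errs by $\gtrsim s^\gamma$ with probability at least $1/2-o(1)$ under one of the priors. Since $s\asymp1\wedge d^{2-\eta}/n$, part (ii) follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:clt}}\label{pf:clt}
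We use the estimator above, and first remove the regularization from its linear term. Let $d\delta\le1$ and $\norm a\vee\norm b=\sqrt\delta$. The point $(\xi+a,\zeta+b)$ is $(12c,\delta')$-admissible for $\delta'\ge\delta/2$. By Lemma \ref{lem:taylor}(i), $Q_\delta$ and $Q_{\delta/2}$ differ there by $O((d\delta)^\gamma)$. Applying \eqref{eq:key} at $\delta$ and $\delta/2$, and then using linearity, we obtain for all $a,b$
\[
|\ell_\delta(a,b)-\ell_{\delta/2}(a,b)|\lesssim d^\gamma\delta^{\gamma-1/2}(\norm a\vee\norm b).
\]
For $\rho,\sigma>0$, the functional $\ell_\delta$ converges as $\delta\downarrow0$ to
\[
\ell_0(a,b)=(\alpha-1)\,Q\,\Tr\big[G_\rho(a\xi^\dagger+\xi a^\dagger)+G_\sigma(b\zeta^\dagger+\zeta b^\dagger)\big].
\]
Since $\gamma>1/2$, the bounds at $\delta,\delta/2,\delta/4,\dots$ form a convergent geometric series. Hence \eqref{eq:L2} holds with $\ell_0$ in place of $\ell_\delta$.

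Recall that $m=n/2$. The variable $Z:=\sqrt n\,\ell_0(a,b)/((\alpha-1)Q)$ has the law $N(0,v^2)$, and $v^2\lesssim1$ by Lemma \ref{lem:taylor}(ii) with $\delta\downarrow0$. Also, $|g(x)-g(Q)-g'(Q)(x-Q)|\lesssim(x-Q)^2$ for all real $x$. Therefore
\[
\EE\big|\hat D_n-\sD-Z/\sqrt n\big|\lesssim(d^2/n)^\gamma+\EE(\hat Q-Q)^2\lesssim(d^2/n)^\gamma ,
\]
which proves (i).

For (ii), choose $\eta$ so small that $p<(4-2\eta)\gamma/(2\gamma-1)$. Then $\sqrt n\,(1\wedge d_n^{2-\eta}/n)^\gamma\to\infty$, and Theorem \ref{thm:minimax}(ii) applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:all}}\label{pf:all}
Among divergences with the stated properties, the sandwiched one is the smallest \cite[Chapter 4]{Tom}. On the two pairs compared through \eqref{eq:chol}, $\mathbb D$ thus takes the values $0$ and $\gtrsim n^{-1/\alpha}$. Le Cam's argument gives the lower bound, which excludes a uniform root-$n$ rate when $\alpha>2$. For $\alpha\le2$, the sandwiched divergence has that rate by Corollary \ref{cor:crit}. \hfill$\square$

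\subsection{Proof of Theorem \ref{thm:inf}}\label{pf:inf}
For $j\ge1$, put $\omega_j=2^{j!}$, $s_j=\omega_j^{-2}$ and $w_j=2^{-j}/(1+s_j)$. Define
\[
\sigma:=\bigoplus_jw_jA_{s_j,0},\qquad\rho_\theta:=\bigoplus_jw_jA_{s_j,\,u\sin\omega_j\theta}.
\]
These are faithful states, and Lemma \ref{lem:block} gives the two-sided ratio bound.

Since $\omega_j\sqrt{s_j}=1$, the matrices $L_{s_j,u\sin\omega_j\theta}$ from \eqref{eq:chol} have uniformly bounded derivatives in $\theta$. By dominated convergence, the purification $\bigoplus_j\sqrt{w_j}\,L_{s_j,u\sin\omega_j\theta}$ is continuously differentiable with bounded derivative. So is $\rho_\theta$, in trace norm. The off-diagonal observable of the first block has mean proportional to $\sin2\theta$, which yields an asymptotically normal estimator $\hat\theta_n$. The delta method gives (i) with $\hat\rho_n=\rho_{\hat\theta_n}$.

Write $F(\theta)=\sD(\rho_\theta\|\sigma)$, a continuous function. For an integer $M$, let $E_M$ be the set of $\theta$ with $\PP_\theta(n^\beta|\hat D_n-F(\theta)|>M)\le1/5$ for all $n$. It suffices to show that the closure of each $E_M$ is null.

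For nearby $\theta,\theta'\in E_M$, choose $n\asymp|\theta-\theta'|^{-2}$ such that $\rho_\theta^{\otimes n}$ and $\rho_{\theta'}^{\otimes n}$ are at trace distance at most $1/2$. This is possible because the purification is Lipschitz. The two events on which the estimator is accurate then have $\PP_\theta$-probabilities at least $4/5$ and $3/10$, so they intersect. Hence
\begin{equation}\label{eq:holder}
|F(\theta)-F(\theta')|\le2Mn^{-\beta}\lesssim_{M,\beta}|\theta-\theta'|^{2\beta}.
\end{equation}
The H\"older bound extends to the closure of $E_M$.

Suppose that this closure has a Lebesgue density point $\theta_0$. For all large $j$ it then contains points $\theta,\theta'\in[\theta_0,\theta_0+\pi/\omega_j]$ with $\sin^2\omega_j\theta\ge3/4$ and $\sin^2\omega_j\theta'\le1/4$. Compare the series $Q(\rho_\theta,\sigma)=\sum_iw_i\varphi(s_i,u\sin\omega_i\theta)$ at these two points.
\begin{itemize}
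\item The term $i=j$ changes by $\gtrsim w_js_j^\gamma=\omega_j^{-2\gamma-o(1)}$, by Lemma \ref{lem:block}.
\item The terms $i>j$ change in total by $O(\omega_{j+1}^{-2\gamma})$, by the same lemma.
\item The function $\varphi(s_i,u\sin\omega_i\theta)$ is Lipschitz in $\theta$ with constant $O(s_i^{-q})=O(\omega_i^2)$. So the terms $i<j$ change in total by $O(\omega_{j-1}^2/\omega_j)=\omega_j^{-1+o(1)}$.
\end{itemize}
As $2\gamma<1$, the first contribution dominates. Thus $|F(\theta)-F(\theta')|\ge\omega_j^{-2\gamma-o(1)}$, which contradicts \eqref{eq:holder}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:pauli}}\label{pf:pauli}
Constants may depend on $d$ here.

\noindent\textbf{Upper bound:} Let $\hat\rho,\hat\sigma$ be the linear-inversion estimates, projected onto the set of states in the Hilbert--Schmidt norm. Put $\delta=n^{-1/2}/d$ and $w=1+(\norm{\hat\rho-\rho}\vee\norm{\hat\sigma-\sigma})/\delta$. By Hoeffding's inequality, every moment of $w$ is bounded uniformly.

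Along the segment from $(\rho,\sigma)$ to $(\hat\rho,\hat\sigma)$, the square roots are $((c+1)w,\delta)$-admissible. The two parts of Lemma \ref{lem:taylor}(i) therefore give
\[
|Q_\delta(\hat\rho^{1/2},\hat\sigma^{1/2})-Q(\rho,\sigma)|\lesssim w^C\delta^\gamma .
\]
Applying the Lipschitz map $g$ and taking expectations yields the rate $n^{-\gamma/2}$.

\noindent\textbf{Lower bound:} Embed $\CC^2$ in $\CC^d$ so that its first basis vector is not an eigenvector of any nontrivial Pauli operator. With $s=s_0n^{-1/2}$, compare the pairs
\[
\frac{(A_{s,u},A_{s,0})}{1+s}\qquad\text{and}\qquad\frac{(A_{4s,u/2},A_{4s,0})}{1+4s}.
\]
The unnormalized off-diagonal entries agree, so corresponding states differ by $O(s)$. All outcome probabilities are bounded away from zero. Hence the two laws of the data have relative entropy $O(ns^2)=O(s_0^2)$, and total variation distance at most $1/2$ for small $s_0$. By Lemma \ref{lem:block}, the values of $Q$ differ by $k_\alpha u^2(1-4^{\gamma-1})s^\gamma+o(s^\gamma)$. Le Cam's argument finishes the proof. \hfill$\square$

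\appendices
\section{Proof of Lemma \ref{lem:taylor}}\label{app:taylor}
\noindent\textbf{Basic bounds:} Put $Z=\Sigma^{-1/2}\xi$ and $T=\Sigma^{-q/2}\xi$. Admissibility and the operator monotonicity of $-x^{-q}$ give
\begin{equation}\label{eq:basic}
\norm Z^2\le\kappa,\qquad B=T^\dagger T\le\kappa^q(\xi^\dagger\xi)^\gamma\le\kappa^q\Gamma^\gamma .
\end{equation}
Let $\Omega=\Gamma^q$ (Petz) or $\Omega=\alpha B^{\alpha-1}$ (sandwiched). This is the gradient of $Q_\delta$ with respect to $B$. We have $\Tr\Gamma\vee\Tr\Sigma\le\kappa+1$, and $\alpha\gamma=1$ in the sandwiched case. So \eqref{eq:basic} and H\"older's inequality give
\begin{equation}\label{eq:omega}
\norm\Omega_{1/q}\preceq1,\qquad\Tr\Omega\preceq d^\gamma .
\end{equation}
The map $-D[\Sigma^{-q}]$ is positive and sends $I$ to $q\Sigma^{-q-1}$. Hence, for Hermitian $H$,
\begin{equation}\label{eq:pos}
\norm{\Sigma^{1/2}D[\Sigma^{-q}](H)\Sigma^{1/2}}\le\delta^{-q}\norm H .
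\end{equation}

We also need an entrywise estimate. Let $A>0$ have eigenvalues $\lambda_i$, and let $H=A^{1/2}Y+Y^\dagger A^{1/2}$. In an eigenbasis of $A$, put $\lambda_{ij}=\lambda_i\vee\lambda_j$ and $y_{ij}=|Y_{ij}|+|Y_{ji}|$. Then $\sum_jy_{ij}^2\le4\norm Y^2$ and $\sum_{ij}y_{ij}^2\le4\norm Y_2^2$. The divided-difference formula for Fr\'echet derivatives gives, for $p>0$,
\begin{equation}\label{eq:entry}
\begin{gathered}
|H_{ij}|\le\lambda_{ij}^{1/2}y_{ij},\qquad|D[A^p](H)_{ij}|\le(p\vee1)\lambda_{ij}^{p-1/2}y_{ij},\\
|D[A^{-q}](H)_{ij}|\le(\lambda_i\wedge\lambda_j)^{-q}\lambda_{ij}^{-1/2}y_{ij}.
\end{gathered}
\end{equation}

Dots will denote derivatives at $t=0$ along $(\xi+ta,\zeta+tb)$. Both $\dot\Sigma$ and $\dot\Gamma$ have the form required for \eqref{eq:entry}:
\[
\dot\Sigma=b'\Sigma^{1/2}+\Sigma^{1/2}b'^\dagger,\qquad\dot\Gamma=\Gamma^{1/2}a'+a'^\dagger\Gamma^{1/2},
\]
where $b'=b\zeta^\dagger\Sigma^{-1/2}$ and $a'=\Gamma^{-1/2}\xi^\dagger a$. The Schatten norms of $a',b'$ are at most those of $a,b$. By \eqref{eq:basic}, we may also write $T=V\Gamma^{\gamma/2}$ with $\norm V\preceq1$.

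\medskip
\noindent\textbf{Part (i):} By \eqref{eq:basic}--\eqref{eq:pos}, moving $\Sigma$ in the direction $H$ changes $Q_\delta$ at a rate $\preceq d^\gamma\delta^{-q}\norm H$. This covers the derivative in $\sigma$. With $H=I$, it also covers the derivative in $\delta$, apart from the extra Petz term
\[
q\Tr[\Gamma^{q-1}B]\preceq d\le d^\gamma\delta^{-q}.
\]
In the sandwiched case, the derivative in $\rho$ is at most $\delta^{-q}\norm{H_1}\Tr\Omega$. In the Petz case it is $\preceq\norm{H_1}_2\norm{\Sigma^{-q}}_2\le d\delta^{-q}\norm{H_1}$, because $x(x+\delta)^q$ has Lipschitz constant $\preceq1$ on $[0,\kappa]$.

\medskip
\noindent\textbf{Part (ii):} Let $J=\Sigma^{-q}\xi\Omega=\Sigma^{1/2-q}Z\Omega$. If $q\le1/2$, H\"older's inequality gives
\[
\norm J_2\le(\Tr\Sigma)^{1/2-q}\norm Z\norm\Omega_{1/q}\preceq1 .
\]
If $q>1/2$, then $\norm\Omega_2\le\norm\Omega_{1/q}$, and so $\norm J_2\preceq\delta^{1/2-q}$. Now
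\[
\Tr[\Omega\dot B]=2\operatorname{Re}\Tr[a^\dagger J]+\Tr\big[\xi\Omega\xi^\dagger D[\Sigma^{-q}](\dot\Sigma)\big].
\]
By the last bound in \eqref{eq:entry} and Cauchy--Schwarz, the second term is
\[
\preceq\norm{\Sigma^{-q}\xi\Omega\xi^\dagger\Sigma^{-1/2}}_2\norm b_2=\norm{JZ^\dagger}_2\norm b_2 .
\]
This settles the sandwiched case. In the Petz case there is one more term. In an eigenbasis of $\Gamma$, it satisfies
\[
\big|\Tr[B\,D[\Gamma^q](\dot\Gamma)]\big|\le\sum_{ij}\lambda_{ij}^{1/2}\,|(V^\dagger V)_{ij}|\,y_{ij}\preceq\norm{\Gamma^{1/2}V^\dagger V}_2\norm a_2\preceq\norm a_2 .
\]

\medskip
\noindent\textbf{Part (iii):} Put $\varepsilon=\norm a\vee\norm b$. By Taylor's theorem, it suffices to prove $|\ddot Q_\delta|\preceq d^\gamma\delta^{-q}\varepsilon^2$ at every admissible point. We first show that
\begin{equation}\label{eq:Bdots}
\dot B=T^\dagger X+X^\dagger T\quad\text{with }\norm X\preceq\varepsilon\delta^{-q/2},\qquad\norm{\ddot B}\preceq\varepsilon^2\delta^{-q}.
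\end{equation}
Write $S:=\Sigma^{-q}=c_q\int_0^\infty\tau^{-q}R_\tau\,d\tau$, where $R_\tau=(\Sigma+\tau I)^{-1}$ and $c_q=\sin(\pi q)/\pi$. Then $\dot S=-(N+N^\dagger)$ with $N=c_q\int_0^\infty\tau^{-q}R_\tau b'\Sigma^{1/2}R_\tau\,d\tau$, and
\[
\norm{\Sigma^{q/2}N\Sigma^{1/2}}\le c_q\varepsilon\int_0^\infty\tau^{-q}(\delta+\tau)^{q/2-1}d\tau\preceq\varepsilon\delta^{-q/2}.
\]
The first claim in \eqref{eq:Bdots} follows with $X=\Sigma^{-q/2}a-\Sigma^{q/2}N\xi$.

For the second, let $Y_\tau=R_\tau^{1/2}\dot\Sigma R_\tau\Sigma^{1/2}$. Inserting the formula for $\dot\Sigma$ gives $\norm{Y_\tau}\le2\varepsilon(\delta+\tau)^{-1/2}$. Moreover,
\begin{align*}
\dot S\,\Sigma^{1/2}&=-c_q\int_0^\infty\tau^{-q}R_\tau^{1/2}Y_\tau\,d\tau,\\
\Sigma^{1/2}\ddot S\,\Sigma^{1/2}&=2c_q\int_0^\infty\tau^{-q}Y_\tau^\dagger Y_\tau\,d\tau+\Sigma^{1/2}D[\Sigma^{-q}](2bb^\dagger)\Sigma^{1/2}.
\end{align*}
By $c_q\int_0^\infty\tau^{-q}(\delta+\tau)^{-1}d\tau=\delta^{-q}$ and \eqref{eq:pos}, these have norms $\preceq\varepsilon\delta^{-q}$ and $\preceq\varepsilon^2\delta^{-q}$. Substituting $\xi=\Sigma^{1/2}Z$ in
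\[
\ddot B=2a^\dagger Sa+2a^\dagger\dot S\xi+2\xi^\dagger\dot Sa+\xi^\dagger\ddot S\xi
\]
proves \eqref{eq:Bdots}. In particular, $|\Tr[\Omega\ddot B]|\preceq d^\gamma\delta^{-q}\varepsilon^2$. It remains to bound the other terms of $\ddot Q_\delta$.

\emph{Sandwiched case.} We may assume $B>0$. Otherwise, apply the argument to $\Tr[(B+\iota I)^\alpha]$ and let $\iota\downarrow0$ in the Taylor bound. By \eqref{eq:Bdots} and $T^\dagger T\le B$, we have $\dot B=B^{1/2}Y+Y^\dagger B^{1/2}$ with $\norm Y\le\norm X$. By \eqref{eq:entry} with $A=B$, the only other term satisfies
\[
\alpha\big|\Tr[\dot B\,D[B^{\alpha-1}](\dot B)]\big|\preceq\sum_{ij}\lambda_{ij}^{\alpha-1}y_{ij}^2\preceq\norm X^2\Tr\Omega\preceq d^\gamma\delta^{-q}\varepsilon^2 .
\]

\emph{Petz case.} The other terms are $2\Tr[\dot\Omega\dot B]$ and $\Tr[\ddot\Omega B]$. By \eqref{eq:entry} with $A=\Gamma$,
\[
\norm{\dot\Omega\,\Gamma^{\gamma/2}}_2^2\le\sum_{ij}\lambda_{ij}^qy_{ij}^2\preceq\varepsilon^2d^\gamma .
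\]
Using $T=V\Gamma^{\gamma/2}$ and $\norm X_2\le\sqrt d\,\norm X$, we obtain
\[
|\Tr[\dot\Omega\dot B]|\preceq\varepsilon^2d^{(1+\gamma)/2}\delta^{-q/2}=\varepsilon^2d^\gamma\delta^{-q}(d\delta)^{q/2}.
\]
Finally, $\ddot\Omega$ is a difference of two positive semi-definite matrices:
\[
\ddot\Omega=D[\Gamma^q](2a^\dagger a)-2c_q\int_0^\infty\tau^q(\Gamma+\tau I)^{-1}\dot\Gamma(\Gamma+\tau I)^{-1}\dot\Gamma(\Gamma+\tau I)^{-1}d\tau .
\]
By \eqref{eq:basic}, it suffices to bound the trace of each against $\Gamma^\gamma$. The first trace equals $2q\norm a_2^2$. The second equals
\[
2c_q\sum_{ij}\lambda_i^\gamma|\dot\Gamma_{ij}|^2\int_0^\infty\frac{\tau^q\,d\tau}{(\lambda_i+\tau)^2(\lambda_j+\tau)} .
\]
Bounding $\lambda_j+\tau$ below by $\lambda_j$ or by $\tau$ shows that the integral is $\preceq\lambda_i^{q-1}/\lambda_{ij}$. So the sum is $\preceq\sum_{ij}y_{ij}^2\preceq\norm a_2^2$. Since $\norm a_2^2\le d\varepsilon^2\le d^\gamma\delta^{-q}\varepsilon^2$, the proof is complete. \hfill$\square$

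\section{Proof of Lemma \ref{lem:block}}\label{app:block}
The operator inequalities follow from $A_{s,\pm1}\ge0$. As $s\to0$, the matrix $A_{s,v}$ has eigenvalues $1+v^2s+O(s^2)$ and $O(s)$. The squared second coordinate of its top unit eigenvector is $v^2s+O(s^2)$.

In the Petz case, the diagonal entries of $A_{s,v}^\alpha$ are therefore $1+O(s)$ and $v^2s+O(s^\alpha)$. Pairing them with $\operatorname{diag}(1,s^{1-\alpha})$ gives $\varphi=1+v^2s^\gamma+O(s)$.

In the sandwiched case, $A_{s,0}^{-q/2}A_{s,v}A_{s,0}^{-q/2}=A_{s^\gamma,v}$. The eigenvalue expansion then gives $\varphi=1+\alpha v^2s^\gamma+O(s^{2\gamma}+s)$. \hfill$\square$

\end{document}
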